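\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{An exact rule of photon-number sharing for phase-insensitive bosonic Gaussian channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The trade-off capacity regions of a bosonic channel specify how fast it can carry bits, qubits, and ebits, or public bits, private bits, and secret key, with a mean budget of $N$ photons per use. In thermal noise these regions are in general unknown. We determine how they depend on a large budget for every single-mode phase-insensitive Gaussian channel other than the identity, allowing non-Gaussian codes entangled across channel uses. Fix a quantum or private rate below the unconstrained capacity. Once $N$ exceeds a finite threshold, the best simultaneous classical rate is exactly the classical capacity minus a constant independent of $N$. A corresponding statement holds for both three-dimensional regions. The energy-constrained quantum and private capacities lie within $c/N$ of their limits, with an explicit constant $c$ that is sharp for the quantum-limited amplifier. We do not evaluate the regions. We do show that, for any fixed budget and any transmissivity strictly between $1/2$ and $4/5$, the known achievable quantum dynamic region is suboptimal at all sufficiently weak nonzero thermal noise, even with time sharing.
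\end{abstract}
\maketitle

\section{Introduction}

A transmitter with two tasks and a limited supply of power has to decide how to divide it. For classical Gaussian channels, information theory usually settles the matter by computing the capacity region and reading off the best allocation. An optical link poses the same question with a wider choice of tasks, since it can carry quantum data and secret data alongside ordinary bits. Devetak and Shor showed that coding for such tasks jointly can beat alternating between them \cite{DS05}. Wilde and Hsieh then characterized the trade-off among classical communication, quantum communication, and entanglement, as well as its analog for public communication, private communication, and secret key \cite{WH12a,WH12b}. Their formulas involve an optimization over arbitrarily many channel uses.

Wilde, Hayden, and Guha applied this theory to bosonic channels \cite{WHG12a,WHG12b}. Their codes place some photons in a two-mode squeezed state and the rest in a displacement that carries the classical message. For pure loss, they derived a rule of thumb: of order $1/\epsilon$ photons bring the quantum rate within $\epsilon$ of its maximum, and all further photons should carry classical data. Their pure-loss regions are now known to be optimal for transmissivity at least $1/2$, following the proof of the entropy photon-number inequality \cite{EPnI}. Qi and Wilde proved optimality for the quantum-limited amplifier \cite{QW17}.

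Thermal noise changes the situation. The classical capacity is known \cite{GGCH14}, but in general the quantum and private capacities are only bounded \cite{HW01,SWAT18}; see Ref.~\cite{Thermal26} for recent work on when thermal encodings are optimal or nearly so. Multimode Gaussian encodings can improve on single-mode ones \cite{NPJ20}, and non-Gaussian states can transmit quantum information where thermal states cannot \cite{MCFGL26}. A calculation with Gaussian codes therefore does not tell us how an optimal code spends its photons. Better codes might keep appearing as the budget grows.

In this paper, we prove that the rule of thumb governs optimal codes for every single-mode phase-insensitive Gaussian channel other than the identity. Let $C(N)$, $Q(N)$, and $P(N)$ be the classical, quantum, and private capacities with budget $N$, and let $C_N(Q)$ be the largest classical rate compatible with quantum rate $Q$. Our first result is that there is a convex function $\Pi$, depending only on the channel, such that for $0\le Q<Q(\infty)$,
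\begin{equation}
C_N(Q)=C(N)-\Pi(Q)\qquad\text{whenever}\qquad N>k+c\,\Pi'(Q).\label{eq:intro1}
\end{equation}
Here $\Pi'$ is the right derivative, and $c$ and $k$ are the explicit constants in (\ref{eq:ck}). Equation~(\ref{eq:intro1}) has no error term. At a point where one more qubit costs $m$ bits, nothing is gained by giving the quantum part of the code more than $k+cm$ photons. The same holds for the public-private trade-off, and both statements follow from a theorem about the three-dimensional regions.

Our second result is that for the same channels and all $N>0$,
\begin{equation}
Q(\infty)-Q(N)\le c/N,\qquad P(\infty)-P(N)\le c/N.\label{eq:intro2}
\end{equation}
To our knowledge, no rate of convergence was available for channels whose capacities are unknown. We obtain (\ref{eq:intro1}) and (\ref{eq:intro2}) without computing $\Pi$, $Q(\infty)$, or $P(\infty)$, which remain open.

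Ref.~\cite{WHG12b} also left open whether its achievable quantum dynamic region for thermal noise is optimal. Our third result is that it can fail to be so arbitrarily close to pure loss. For any fixed budget and any transmissivity in $(1/2,4/5)$, even its convex hull is too small at all sufficiently weak nonzero noise.

The main idea is to let the sender weakly heterodyne her own codeword. This lowers the conditional photon number. Up to a little extra noise, the receiver could have produced the same outcome by measuring the channel output, and this lets us bound the damage to any code by the damage to a Gaussian one. The ingredients have precedents. Conditioning on weak Gaussian observations is the idea of Eldan's stochastic localization \cite{E13}. Moving a Gaussian filter through a Gaussian channel is familiar from work on noiseless amplification \cite{BLBEGT12,FC12}. The comparison with Gaussian states is the relative-entropy argument of Refs.~\cite{HW01,EW07}.

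Section~\ref{sec:review} reviews the regions and separates out their classical part. Section~\ref{sec:remove} shows how to remove photons from a code, and Section~\ref{sec:rules} proves (\ref{eq:intro1}) and (\ref{eq:intro2}). Section~\ref{sec:weak} treats weak thermal noise. Section~\ref{sec:levels} gives an analog of (\ref{eq:intro2}) for encodings with finitely many Fock levels, allowing non-Gaussian environments. We end with some open questions.

\section{Review of Trade-off Regions}\label{sec:review}

Logarithms are natural, so that rates are in nats. The thermal state $\tau_s$ with mean photon number $s$ has entropy
\[
g(s)=(s+1)\ln(s+1)-s\ln s=1+\int_0^1\ln(s+v)\,dv.
\]

\subsection{Phase-Insensitive Channels}

We write the channel $\cN=\cN_{a,b}$ as
\begin{equation}
\hat a_{\rm out}=\sqrt\eta\,\big(\hat a+\sqrt a\,\hat e_1+\sqrt b\,\hat e_2^\dagger\big),\qquad \eta=\frac1{1+a-b}>0,\label{eq:channel}
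\end{equation}
where $\hat e_1,\hat e_2$ are in the vacuum and $a,b\ge0$ are not both zero. With $N_B$ thermal photons in the environment, the thermal-noise channel of transmissivity $\eta<1$ has $(a,b)=\frac{1-\eta}{\eta}(N_B+1,N_B)$, and the amplifier of gain $\eta>1$ has $(a,b)=\frac{\eta-1}{\eta}(N_B,N_B+1)$. Additive noise corresponds to $a=b$. We call the input, output, and purified environment $A$, $B$, and $E$.

If $a^*\ge a$ and $b^*\ge b$, then $\cN_{a^*,b^*}=\mathcal D\circ\cN_{a,b}$, where $\mathcal D=\cN_{\eta(a^*-a),\,\eta(b^*-b)}$ has gain $\eta^*/\eta$. Holevo's entropy-gain bound \cite{H10} states that applying $\mathcal D$ to $n$ modes of a finite-entropy state changes its entropy by at least $n\ln(\eta^*/\eta)$.

For $v\in[0,1]$, define
\[
\zeta=av+b(1-v),\qquad z=v+\zeta,\qquad q_s=s\zeta+z(1-v).
\]
Integrals over $v$ will always run over $[0,1]$. For the input $\tau_s$, the entropies of $B$ and $E$ are \cite{HW01}
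\begin{align}
g_B(s)&=g(\eta s+\eta b)=1+\int\ln[\eta(s+z)]\,dv,\label{eq:gB}\\
g_E(s)&=g(n_+)+g(n_-)=2+\int\ln(\eta q_s)\,dv,\label{eq:gE}
\end{align}
where the occupations $n_\pm$ of the normal modes of $E$ satisfy
\begin{equation}
n_+(1+n_-)=\eta b(s+1),\qquad n_-(1+n_+)=\eta as.\label{eq:npm}
\end{equation}
The integral in (\ref{eq:gE}) follows from the factorization $\eta q_s=(n_++v)(n_-+1-v)$. We write $J(s)=g_B(s)-g_E(s)$. The classical capacity is $C(N)=g_B(N)-g_B(0)$ \cite{GGCH14}.

\subsection{Quantum and Private Dynamic Regions}

We treat the two regions together. A \emph{quantum seed} is a finite-energy state $\rho$ of $n$ input modes, with purifying system $W=\bar A$. A \emph{private seed} is a finite ensemble $\{p_y,\rho_y\}$ of such states, with average $\rho$ and classical label $W=Y$. Sending a seed through $\cN^{\otimes n}$ defines a vector $f=(f_1,f_2,f_3)$ by
\[
f_1=-H(B|W),\qquad
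f_2=\begin{cases}I_c(\rho)\equiv H(B)-H(E)&\text{(quantum)},\\ I(Y;B)-I(Y;E)&\text{(private)},\end{cases}
\qquad f_3=f_2-H(B).
\]
In the private case, $f_2=I_c(\rho)-\sum_yp_yI_c(\rho_y)$.

For net rates $(C,Q,E)$ of bits, qubits, and ebits, let $r=(C+2Q,\,Q+E,\,C+Q+E)$. For net rates $(R,P,S)$ of public bits, private bits, and key, let $r=(R+P,\,P+S,\,R+P+S)$. The dynamic capacity region $\mathcal C(N)$ is the closure of the set of $r$ for which
\begin{equation}
nr\le H(B)\,(1,0,1)+\sum_xp_xf(x)\label{eq:region}
\end{equation}
holds componentwise, for some $n$ and some finite ensemble of seeds with at most $nN$ photons on average. Here $H(B)$ is the entropy of the average output. This is the characterization of Refs.~\cite{WH12a,WH12b}, as carried over to bosonic channels in Ref.~\cite{WHG12b}, and we take it as our starting point. The largest value of $r_2$ is $Q(N)$ in the quantum case and $P(N)$ in the private case \cite{WQ18,SWAT18}. Their limits are the unconstrained capacities $Q(\infty)$ and $P(\infty)$.

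Displacing a seed does not change $f$, so the relevant photon number is
\[
V=\sum_{i=1}^n\big(\langle\hat a_i^\dagger\hat a_i\rangle-|\langle\hat a_i\rangle|^2\big).
\]
Let $\mathcal T$ be the closure of the set of points $(V,f)/n$ over all $n$ and all seeds of the given type. Taking tensor products shows that $\mathcal T$ is convex. Call a seed \emph{truncated} if its total photon number is bounded. Truncated seeds give a dense subset of $\mathcal T$, because entropy is continuous at bounded energy \cite{W16}. Put
\[
\cK(N)=\{r: r\le f\text{ for some }(s,f)\in\mathcal T\text{ with }s\le N\}.
\]
This set is convex, and it is closed because the part of $\mathcal T$ with $s\le N$ is compact.

\begin{proposition}\label{prop:fill}
For $N>0$, we have $\mathcal C(N)=g_B(N)\,(1,0,1)+\cK(N)$.
\end{proposition}

\begin{proof}
In (\ref{eq:region}), $H(B)\le ng_B(N)$ and $\sum_xp_xV(x)\le nN$. This gives one inclusion.

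For the other, take a seed with $V<nN$ and displace it so that its mean photon number is exactly $nN$. Take many copies, occupying $M$ modes in all, and apply a Haar-random passive interferometer, whose description is the label $x$. The channel is covariant under this operation, so $f$ per mode is unchanged. The average output is maximally mixed on each subspace of fixed total photon number $j$. Its entropy is therefore at least $\Ex\ln\binom{M+j-1}{j}$.

By the law of large numbers, $j/M\to\eta(N+b)$ in probability, so this entropy is at least $Mg_B(N)-o(M)$. Finitely many interferometers suffice, by continuity. Finally, every point of $\mathcal T$ with $s\le N$ is a limit of seeds with $V<nN$, obtained by appending a small fraction of vacuum modes.
\end{proof}

The translation in Proposition~\ref{prop:fill} is along the $C$ or $R$ axis. What remains is the dependence of $\cK(N)$ on $N$. We describe it through the support function
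\[
\Psi_w(N)=\max_{r\in\cK(N)}w\cdot r,\qquad w\in[0,\infty)^3,
\]
which is concave and nondecreasing in $N$.

\section{Removing Photons from a Code}\label{sec:remove}

Let $\mathcal M_t$ be the instrument that taps off a fraction $t$ of a mode and heterodynes it. On a coherent state $|\alpha\rangle$, it leaves $|\sqrt{1-t}\,\alpha\rangle$ and returns a complex Gaussian variable $Z$ with mean $\sqrt t\,\alpha$ and unit variance. For $n$ modes, $H(Z)$ denotes the differential entropy minus $n\ln(\pi e)$, and $H(XZ)=H(Z)+H(X|Z)$ for a quantum system $X$. On $\tau_s^{\otimes n}$, we have $H(Z)=n\ln(1+ts)$, and each conditional mode is a displaced thermal state with
\[
s_t=\frac{(1-t)s}{1+ts}
\]
thermal photons.

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be the $n$th tensor power of a phase-covariant Gaussian channel or instrument with one input mode. If $\rho$ has mean photon number $ns>0$, then
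\[
H(\Gamma(\tau_s^{\otimes n}))-H(\Gamma(\rho))=D\big(\Gamma(\rho)\,\|\,\Gamma(\tau_s^{\otimes n})\big).
\]
\end{lemma}

\begin{proof}
Since $\tau_s$ is faithful, $\Gamma(\rho)$ lies in the support of $\Gamma(\tau_s^{\otimes n})$. On that support, $-\ln\Gamma(\tau_s^{\otimes n})$ is a sum of identical quadratic polynomials in the output quadratures and outcomes. Each pulls back to a phase-invariant quadratic polynomial on one input mode, which is an affine function of its photon number. The expectation is thus the same for $\rho$ and $\tau_s^{\otimes n}$.
\end{proof}

The next lemma moves the sender's measurement to the receiver.

\begin{lemma}\label{lem:move}
For $0<t<1/(1+a)$, let $\cN^*=\cN_{a^*,b^*}$ with
\[
a^*=\frac a{1-t(1+a)},\qquad b^*=b\max\Big\{1,\frac{1-t}{1-tb}\Big\}.
\]
There is a phase-covariant Gaussian instrument $\mathcal B$ such that $\mathcal B\circ\cN=(\cN^*\otimes{\rm id}_Z)\circ\mathcal M_t$.
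\end{lemma}

\begin{proof}
It suffices to compare the two sides on coherent states. The state $\cN(|\alpha\rangle\langle\alpha|)$ is a mixture of coherent states $|\sqrt\eta(\alpha+\xi)\rangle$, where $\xi$ is a centered complex Gaussian of variance $b$. The receiver applies $\mathcal M_{t'}$ with $t'=t/[\eta(1-tb)]<1$ and multiplies the outcome by $\sqrt{1-tb}$. The result is
\[
Z=\sqrt t\,(\alpha+\xi)+\sqrt{1-tb}\;\xi_0,
\]
with $\xi_0$ an independent standard complex Gaussian. So $Z$ has mean $\sqrt t\,\alpha$ and unit variance, as required.

Given $Z$, the variable $\alpha+\xi$ is Gaussian with mean $(1-tb)\alpha+\sqrt t\,bZ$ and variance $b(1-tb)$. The receiver's remaining amplitude is $\sqrt{\eta(1-t')}\,(\alpha+\xi)$, and he removes the term in $Z$ by a displacement. Using $(1-t')(1-tb)=1-t(1+a)$, we see that he now holds the output of $\cN_{a^*,b'}$ on $|\sqrt{1-t}\,\alpha\rangle$, where $b'=b(1-t)/(1-tb)$. If $b'<b^*$, he finishes by degrading this channel to $\cN^*$.
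\end{proof}

To state the cost of the measurement, write $x_+=\max\{x,0\}$ and define
\begin{equation}
p(v)=\frac{v(1-v)}{\eta^2}+b(1-b)_+(1-v),\qquad
c=\int\frac{p}{\zeta}\,dv,\qquad k=c+\frac{a+b+1}2,\label{eq:ck}
\end{equation}
together with
\[
\varphi(s)=\int\frac{p}{(s+z)\,q_s}\,dv.
\]
The ratio $p/\zeta$ is bounded because $(a,b)\ne(0,0)$, so $c$ is finite. The function $\varphi$ is strictly decreasing. Since $z(1-v+\zeta)\ge\zeta$, we have $(s+z)q_s\ge s(s+1)\zeta$, and hence
\begin{equation}
s(s+1)\varphi(s)\le c.\label{eq:phic}
\end{equation}

\begin{lemma}\label{lem:step}
Apply $\mathcal M_t^{\otimes n}$ to a truncated seed with $V=ns>0$. Let primes refer to the seed conditioned on $Z$ and sent through $\cN^{\otimes n}$, and let $\Ex$ average over $Z$. As $t\to0$,
\begin{align}
V-\Ex V'&\ge nt\,s(s+1)+o(t),\label{eq:dV}\\
f_2-\Ex f_2'&\le nt\,s(s+1)\varphi(s)+o(t),\label{eq:df2}\\
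f_1-\Ex f_1'&\le nt\,k+o(t),\label{eq:df1}\\
H(B'|Z)-H(B)&\le nt\,(k-s)+o(t).\label{eq:dHB}
\end{align}
The remainders may depend on the seed.
\end{lemma}

\begin{proof}
\emph{The outcome.} Let $\mu$ be the vector of means $\langle\hat a_i\rangle$. Relative to the standard complex Gaussian law, $Z$ has a density $u_t$ that is a polynomial in $Z$, $\bar Z$, and $\sqrt t$, with $u_t=1+2\sqrt t\,{\rm Re}(\bar Z\cdot\mu)+O(t)$. Since $0\le u\ln u-u+1\le(u-1)^2$, dominated convergence gives $\Ex\ln u_t=t|\mu|^2+o(t)$. Also $\Ex|Z|^2=n+t(ns+|\mu|^2)$. Therefore
\begin{equation}
H(Z)=\Ex|Z|^2-n-\Ex\ln u_t=nts+o(t).\label{eq:HZ}
\end{equation}
All quantities in the lemma are invariant under displacement of the seed, and truncation is not needed again. We may now assume $\mu=0$.

\emph{The photon number.} For any real $\gamma$, the conditional variance of a retained mode is at most its second moment about $\gamma Z_i$. Thus
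\[
\Ex V'/n\le(1-t)s-2\gamma\sqrt{t(1-t)}\,s+\gamma^2(1+ts).
\]
The minimum over $\gamma$ is $s_t=s-ts(s+1)+o(t)$, which proves (\ref{eq:dV}).

\emph{Comparison with a thermal input.} Let $\bar A$ purify $\rho$, let $A'$ be the retained modes, and let $B^*$ be their output under $\cN^*$. By Lemma~\ref{lem:move}, $B^*Z$ can also be produced from $B$. Let $F$ be the environment of the final degrading step in $\mathcal B$. Given $Z$, the state of $\bar AB^*EF$ is pure, so $H(\bar AB^*Z)=H(EFZ)$. Likewise $H(\bar AB)=H(E)$.

Apply Lemma~\ref{lem:gauss} and monotonicity of relative entropy to the three maps $B\to B^*Z$, $EFZ\to E$, and $A\to A'Z$. With stars marking the functions of $\cN^*$, this gives
\begin{align}
H(B)-H(B^*Z)&\le n[g_B(s)-g_B^*(s_t)-\ln(1+ts)],\label{eq:c1}\\
H(\bar AB^*Z)-H(\bar AB)&\le n[g_E^*(s_t)+\ln(1+ts)-g_E(s)],\label{eq:c2}\\
H(A)-H(A'Z)&\le n[g(s)-g(s_t)-\ln(1+ts)].\label{eq:c3}
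\end{align}
We will differentiate the right-hand sides at $t=0$. The derivative of $\zeta^*$ there is
\[
\dot\zeta=a(1+a)v+b(b-1)_+(1-v)=p-z(1-z),
\]
and that of $q^*_{s_t}$ is $-s(s+1)\zeta+(s+1-v)\dot\zeta$. Differentiation under the integrals is justified because $q^*_{s_t}/q_s=1+O(t)$ uniformly in $v$, including when $a$ or $b$ vanishes.

\emph{The bound on $f_2$.} Adding (\ref{eq:c1}) and (\ref{eq:c2}) yields
\begin{equation}
I_c(\rho)-\Ex I_c^*(\rho')\le n[J(s)-J^*(s_t)]=nt\,s(s+1)\varphi(s)+o(t).\label{eq:Ic}
\end{equation}
The equality follows from (\ref{eq:gB}), (\ref{eq:gE}), and the identities
\[
q_s-\zeta(s+z)=z(1-z),\qquad (s+1-v)(s+z)-q_s=s(s+1).
\]
For a private seed, data processing under $\mathcal B$ gives $I_c(\rho_y)\ge\Ex[I_c^*(\rho_y')\,|\,y]$ for every $y$. For both types of seed, (\ref{eq:Ic}) therefore bounds $f_2-\Ex f_2'$ when $f_2'$ is evaluated for $\cN^*$. Now $\cN^*$ is a degraded version of $\cN$, and its environment contains that of $\cN$. Replacing $\cN^*$ by $\cN$ can only increase $f_2'$, and (\ref{eq:df2}) follows.

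\emph{The remaining bounds.} Let $W$ be $\bar A$, $Y$, or a trivial system. In each case $W$ is part of an isometric image $WW'$ of $\bar A$. Data processing gives $H(W'|WB)\le H(W'|WB^*Z)$, so (\ref{eq:c2}) remains true with $W$ in place of $\bar A$. The entropy-gain bound gives $H(WB'Z)\le H(WB^*Z)-n\ln(\eta^*/\eta)$. Hence
\begin{align}
H(WB'Z)-H(WB)&\le n\Big[\ln(1+ts)+\int\ln\frac{q^*_{s_t}}{q_s}\,dv\Big]\nonumber\\
&=nt\int\frac{sv(1-z)+(s+1-v)\dot\zeta}{q_s}\,dv+o(t)\nonumber\\
&\le nt\int\frac{v(1-v)+\dot\zeta}{\zeta}\,dv+o(t)=nt\,(k-\tfrac12)+o(t).\label{eq:joint}
\end{align}
The last line uses $z\ge v$, $q_s\ge(s+1-v)\zeta$, and $z(1-z)=v(1-v)+\zeta(1-2v)-\zeta^2$.

Taking $W$ trivial and subtracting (\ref{eq:HZ}) proves (\ref{eq:dHB}). Next, by (\ref{eq:c3}),
\[
-H(Z|W)\le-H(Z|\bar A)=H(A)-H(A'Z)\le nt\int\frac{s(1-v)}{s+v}\,dv+o(t)\le\frac{nt}2+o(t).
\]
Since $f_1-\Ex f_1'=H(WB'Z)-H(WB)-H(Z|W)$, adding this to (\ref{eq:joint}) proves (\ref{eq:df1}).
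\end{proof}

\section{Rules of Thumb for Optimal Trade-off Codes}\label{sec:rules}

All results in this section hold for every channel (\ref{eq:channel}) and for both dynamic regions.

\subsection{Exact Photon-Number Sharing}

\begin{lemma}\label{lem:slope}
Let $w\in[0,\infty)^3$, $\omega\ge0$, and $N_0>0$. Suppose that for every $s>N_0$,
\begin{equation}
\omega\,s(s+1)>kw_1+(w_2+w_3)\,s(s+1)\varphi(s)+w_3(k-s).\label{eq:test}
\end{equation}
Then $\Psi_w(N)-\omega N$ is nonincreasing for $N\ge N_0$.
\end{lemma}

\begin{proof}
Fix $n$, a cutoff on the total photon number, and, in the private case, a label alphabet. The corresponding seeds form a compact set, so one of them maximizes $w\cdot f-\omega V$. Write $V=ns$ for this maximizer, and suppose that $s>N_0$.

The instrument $\mathcal M_t^{\otimes n}$ adds no photons, so the conditional seeds belong to the same compact set. Maximality gives $\omega(V-\Ex V')\le w\cdot(f-\Ex f')$. Insert Lemma~\ref{lem:step}, divide by $nt$, and let $t\to0$. The resulting inequality contradicts (\ref{eq:test}). Thus $s\le N_0$, whatever $n$, the cutoff, and the alphabet may be.

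By density, the supremum of $w\cdot f-\omega s$ over $\mathcal T$ is approached by points with $s\le N_0$. The concave function $\Psi_w(N)-\omega N$ therefore has the same supremum on $[0,N_0]$ as on $[0,\infty)$, and so it is nonincreasing beyond $N_0$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $w\in[0,\infty)^3$ with $w_3>0$, and put
\[
N_w=c+k+\frac{kw_1+cw_2}{w_3}.
\]
For every $N\ge N_w$,
\begin{equation}
\max_{r\in\mathcal C(N)}w\cdot r=(w_1+w_3)\,g_B(N)+\Psi_w(N_w).
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{eq:phic}), the right-hand side of (\ref{eq:test}) is negative for $s>N_w$. Lemma~\ref{lem:slope} with $\omega=0$ shows that the nondecreasing function $\Psi_w$ is constant beyond $N_w$. Now apply Proposition~\ref{prop:fill}.
\end{proof}

The proof of Proposition~\ref{prop:fill} shows how to approach this optimum. The sender uses a seed with at most $N_w$ photons per mode, puts the rest of her budget into a displacement, and encodes classical data in the choice of an interferometer. The same sequence of seeds works for every larger budget.

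\subsection{Convergence at High Photon Number}

\begin{theorem}\label{thm:rate}
For $0<N<N'\le\infty$,
\begin{equation}
Q(N')-Q(N)\le\int_N^{N'}\varphi(s)\,ds\le\frac cN,\label{eq:rate}
\end{equation}
and the same holds for $P$. Moreover, for $c+k\le N\le N'<\infty$,
\begin{equation}
\cK(N)\subseteq\cK(N')\subseteq\cK(N)+\tfrac1N(k,c,0).\label{eq:incl}
\end{equation}
\end{theorem}

\begin{proof}
Take $w=(0,1,0)$, so that $\Psi_w$ is $Q$ or $P$. Since $\varphi$ is strictly decreasing, (\ref{eq:test}) holds with $\omega=\varphi(N_0)$. The right derivative of $\Psi_w$ at any $N_0>0$ is thus at most $\varphi(N_0)$. Integrating and using (\ref{eq:phic}) gives (\ref{eq:rate}).

If $N_0\ge c+k$ and $(w_1,w_2)\ne(0,0)$, then (\ref{eq:test}) holds with $\omega=(kw_1+cw_2)/[N_0(N_0+1)]$. Integration gives $\Psi_w(N')-\Psi_w(N)\le(kw_1+cw_2)/N$. Theorem~\ref{thm:exact} gives the same bound when $w_1=w_2=0$. These inequalities between support functions imply (\ref{eq:incl}).
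\end{proof}

The constant is easy to evaluate in the standard cases:
\[
c=\frac1{2\eta(1-\eta)}\ \text{(pure loss)},\qquad
c=\frac{2\eta-1}{2\eta(\eta-1)}\ \text{(quantum-limited amplifier)},\qquad
c=\frac1{6b}+\frac{(1-b)_+}2\ \text{(additive noise)}.
\]
The first is half the constant in the pure-loss rule of Ref.~\cite{WHG12b}.

To judge the general bound, compare $\varphi$ with the slope of the thermal coherent information,
\[
J'(s)=\int\frac{z(1-z)}{(s+z)\,q_s}\,dv.
\]
We have $N[J(\infty)-J(N)]\to c_G\equiv\int z(1-z)\zeta^{-1}dv$. If $a+b\ge1$, the channel is antidegradable and $Q=P=0$. Otherwise,
\[
0\le c-c_G=(1+a)\int\frac{av}\zeta\,dv<2.
\]
Our constant for arbitrary codes therefore exceeds the one for thermal encodings by less than two, although both diverge near the identity channel. For the quantum-limited amplifier, $\varphi=J'$ and $Q(N)=J(N)$ \cite{WQ18}. There the first inequality in (\ref{eq:rate}) is an equality, and $c$ cannot be reduced.

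\subsection{The Classical-Quantum and Public-Private Trade-offs}

Let $C_N(Q)$ be the largest $C$ such that $(C,Q,0)$ lies in the quantum dynamic region with budget $N$, or $-\infty$ if there is none. Define the price of the rate $Q$ by
\[
\Pi(Q)=\inf_{N>0}\,[C(N)-C_N(Q)].
\]

\begin{theorem}\label{thm:price}
Let $0\le Q<Q(\infty)$ and $\epsilon=Q(\infty)-Q$. The function $\Pi$ is convex, and
\[
0\le\Pi(Q)\le C(c/\epsilon),\qquad \Pi'(Q)\le(2/\epsilon)\,C(2c/\epsilon).
\]
For every $N>k+c\,\Pi'(Q)$, we have $C_N(Q)=C(N)-\Pi(Q)$. The same statements hold for the trade-off between public and private communication, with $P$ in place of $Q$ and its own price function.
\end{theorem}

\begin{proof}
Quantum seeds satisfy $f_1-f_2-f_3=I(\bar A;E)\ge0$, and private seeds satisfy $f_1-f_3=I(Y;E)\ge0$. The constraint on $r_1$ is therefore redundant when the net rate of entanglement or key is zero. From here the two cases are identical. By Proposition~\ref{prop:fill},
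\[
C_N(Q)=g_B(N)-Q+T_N(Q),\qquad T_N(x)=\sup\{r_3:r\in\cK(N),\ r_2\ge x\}.
\]
The functions $T_N$ are concave and nonincreasing in $x$, and they increase with $N$ to a limit $T_\infty$. So $\Pi(Q)=Q-T_\infty(Q)-g_B(0)$ is convex. It is nonnegative because $C(N)$ is the classical capacity.

By Theorem~\ref{thm:rate}, some point of $\mathcal T$ has $s\le c/\epsilon$ and $f_2\ge Q$. At that point $Q-f_3\le f_2-f_3\le g_B(c/\epsilon)$, which gives $\Pi(Q)\le C(c/\epsilon)$. Applying this at $Q+\epsilon/2$ and using convexity bounds $\Pi'(Q)$.

For $\lambda\ge0$, put $G_N(\lambda)=\Psi_{(0,\lambda,1)}(N)-\lambda Q$. This is convex in $\lambda$, and convex duality gives $T_N(Q)=\inf_{\lambda\ge0}G_N(\lambda)$. Let $\lambda_0=\Pi'(Q)-1\ge0$. Since $-\lambda_0$ is a supergradient of $T_\infty$ at $Q$, the limit $G_\infty$ attains its minimum $T_\infty(Q)$ at $\lambda_0$. If $N>k+c\,\Pi'(Q)=c+k+c\lambda_0$, Theorem~\ref{thm:exact} shows that $G_N=G_\infty$ near $\lambda_0$. Then $\lambda_0$ is a local, and hence global, minimizer of $G_N$. Thus $T_N(Q)=T_\infty(Q)$.
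\end{proof}

In particular, all but $\epsilon$ of the quantum capacity costs at most $\ln(1/\epsilon)+O(1)$ nats of classical rate, and the price stops depending on the budget after $O(\epsilon^{-1}\ln(1/\epsilon))$ photons.

The threshold $k+c\,\Pi'(Q)$ is asymptotically sharp for the quantum-limited amplifier. There $\Pi(J(s))=C(s)$ \cite{QW17}, so $c\,\Pi'(J(s))\sim s$ as $s\to\infty$, and the rate $J(s)$ cannot be reached with fewer than $s$ photons.

\section{The Thermal-Noise Channel at Weak Noise}\label{sec:weak}

The quantum dynamic region of Ref.~\cite{WHG12b} is obtained by allowing only the seeds $\tau_s$, $0\le s\le N$, in Proposition~\ref{prop:fill}. We now show that other seeds can be needed at arbitrarily weak noise. We use perturbations of high degree, in the spirit of the Hermite perturbations of Abbe and Zheng \cite{AZ12}.

For $a,b>0$, define
\[
z_E=v+\frac{v(1-v)}{a(1-v)+bv}.
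\]
Let $\Ex_\theta$ average over $v$ with the beta density $\pi^{-1}\sin(\pi\theta)\,v^{-\theta}(1-v)^{\theta-1}$, understood as a point mass at $v=1-\theta$ when $\theta\in\{0,1\}$. The beta integral gives
\begin{equation}
\Ex_\theta\,\frac1{vx+(1-v)y}=x^{\theta-1}y^{-\theta}\qquad(x,y>0).\label{eq:beta}
\end{equation}

\begin{lemma}\label{lem:unstable}
Suppose that $a,b,s>0$ and
\begin{equation}
\min_{0\le\theta\le1}\Ex_\theta\,\frac1{s+z_E}>\frac1{s+1+a}.\label{eq:crit}
\end{equation}
Then some single-mode state with mean photon number $s$ has $H(B)\le g_B(s)$ and $I_c>J(s)$.
\end{lemma}

\begin{proof}
Let $\Lambda(x,y)=(x-y)/\ln(x/y)$ be the logarithmic mean. For a faithful state $\sigma$ with eigenvalues $\sigma_i$, put $\|X\|_\sigma^2=\sum_{i,j}|X_{ij}|^2/\Lambda(\sigma_i,\sigma_j)$ in its eigenbasis. If $X$ is Hermitian and traceless, and $\pm X$ is bounded above by a multiple of $\sigma$, then
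\[
D(\sigma+\epsilon X\|\sigma)=\tfrac12\epsilon^2\|X\|_\sigma^2+o(\epsilon^2).
\]
In particular, channels contract this norm. Write $\|X\|_B$ and $\|X\|_E$ for the norms of the two outputs of $X$, relative to the outputs of $\tau_s$. Both reference states are faithful, by (\ref{eq:gB}) and (\ref{eq:npm}).

It suffices to find a Hermitian $X$ with finitely many nonzero Fock entries, all off the diagonal, such that $\|X\|_E>\|X\|_B$. For small $\epsilon$, the state $\tau_s+\epsilon X$ then has mean photon number $s$. By Lemma~\ref{lem:gauss}, it lowers $H(B)$ and lowers $H(E)$ by more.

Let $D(\alpha)$ be the displacement operator, and consider
\[
X_\ell=\partial_\alpha^\ell\,[D(\alpha)\tau_sD(\alpha)^\dagger]\big|_{\alpha=0}=(s+1)^{-\ell}\,\hat a^{\dagger\ell}\tau_s.
\]
Fock truncations of $X_\ell+X_\ell^\dagger$ converge in trace norm and in $\|\cdot\|_{\tau_s}$, so their output norms converge by contraction. By phase covariance, the outputs of $X_\ell$ and $X_\ell^\dagger$ are orthogonal. It remains to show that $\|X_\ell\|_E>\|X_\ell\|_B$ for some $\ell\ge1$.

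For the input $D(\alpha)\tau_sD(\alpha)^\dagger$, the two normal modes of $E$ are thermal, with occupations $n_1,n_2$, and are displaced by $\gamma_1\alpha$ and $\gamma_2\bar\alpha$. Put $(x_1,y_1)=(n_1+1,n_1)/|\gamma_1|^2$ and $(x_2,y_2)=(n_2,n_2+1)/|\gamma_2|^2$. Apply the Leibniz rule and the thermal moments $\langle\hat a^j\hat a^{\dagger j}\rangle=j!(n+1)^j$ and $\langle\hat a^{\dagger j}\hat a^j\rangle=j!\,n^j$. This gives
\[
\frac{\|X_\ell\|_B^2}{\ell!}=\frac1{\Lambda\big((s+1+a)^\ell,(s+b)^\ell\big)},\qquad
\frac{\|X_\ell\|_E^2}{\ell!}=\sum_{j=0}^\ell\frac{\binom\ell j}{\Lambda\big(x_1^jx_2^{\ell-j},\,y_1^jy_2^{\ell-j}\big)}.
\]
The $\ell$th root of the first expression tends to $1/(s+1+a)$. In the second, use $\Lambda(x,y)\le\max\{x,y\}$ and keep the largest term. Stirling's formula and the minimax theorem give the Chernoff bound
\[
\liminf_{\ell\to\infty}\frac1\ell\ln\frac{\|X_\ell\|_E^2}{\ell!}
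\ge\max_{\mu}\min_\theta\sum_{i}\mu_i\ln\frac{x_i^{\theta-1}y_i^{-\theta}}{\mu_i}
=\ln\min_\theta\sum_ix_i^{\theta-1}y_i^{-\theta},
\]
where $\mu$ ranges over probability distributions on $\{1,2\}$ and $\theta\in[0,1]$.

To identify the last sum, minimize $v\langle GG^\dagger\rangle+(1-v)\langle G^\dagger G\rangle$ at $\alpha=0$ over environment operators $G=\hat a+\lambda_1\hat e_1+\lambda_2\hat e_2^\dagger$. In the normal modes, the minimum is the reciprocal of $\sum_i[vx_i+(1-v)y_i]^{-1}$. In the original modes, we minimize $s+v+v|\lambda_1|^2+(1-v)|\lambda_2|^2$ subject to $[G,\hat a_{\rm out}^\dagger]=0$, that is, $1+\lambda_1\sqrt a-\lambda_2\sqrt b=0$. The result is $s+z_E$. Hence
\[
\sum_i\frac1{vx_i+(1-v)y_i}=\frac1{s+z_E}.
\]
Because $z_E$ is not affine in $v$, this also shows that neither $\gamma_i$ vanishes. By (\ref{eq:beta}), $\sum_ix_i^{\theta-1}y_i^{-\theta}=\Ex_\theta(s+z_E)^{-1}$. Condition (\ref{eq:crit}) now gives $\|X_\ell\|_E>\|X_\ell\|_B$ for large $\ell$.
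\end{proof}

\begin{theorem}\label{thm:weak}
Fix $\eta\in(1/2,4/5)$ and $N>0$. For all sufficiently small $N_B>0$, the quantum dynamic region of the thermal-noise channel contains a point with $C\ge0$, $Q>0$, and $E=0$ outside the closed convex hull of the achievable region of Ref.~\cite{WHG12b}.
\end{theorem}

\begin{proof}
As $N_B\to0$, we have $b\to0$ and $a/(1+a)\to1-\eta$. Since $\eta<4/5$, we can fix $\delta\in(0,1/2)$ such that
\[
36^{-\delta}\cdot2\sqrt{\eta(1-\eta)}>\eta.
\]

We first show that (\ref{eq:crit}) holds for all $0<s\le b^{1-\delta}$ when $b$ is small. Its right-hand side is at most $\eta$. The two bounds $z_E\le v(1+a)/a$ and $z_E\le1+(1-v)/b$ imply
\[
\frac1{s+z_E}\ge\frac1{b^{1-\delta}+v(1+a)/a}+(\eta-o(1))\,\mathbf 1\{1-v\le b^{1+\delta}\}.
\]
Put $u=b^{-\theta}\ge1$. Use (\ref{eq:beta}) on the first term and $v^{-\theta}\ge1$ on the second. Uniformly in $\theta$,
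\[
\Ex_\theta\frac1{s+z_E}\ge(1-o(1))\Big[(1-\eta)u^{1-\delta}+\eta\,\frac{\sin\pi\theta}{\pi\theta}\,u^{-1-\delta}\Big].
\]
If $u\ge36$, the first term in brackets exceeds one. If $u\le36$, then $\theta=o(1)$, and the right-hand side is at least $(1-o(1))\,36^{-\delta}\cdot2\sqrt{\eta(1-\eta)}$. In both cases it eventually exceeds $\eta$.

We next locate a supporting plane of the convex hull. Consider
\[
L(s)=\frac{J(s)}{g_B(s)-g_B(0)},\qquad L_0(s)=1-\frac{g((1-\eta)s)}{g(\eta s)}.
\]
By (\ref{eq:npm}), $n_+=O(b)$ and $n_-=(1-\eta)s+O(b)$ for $s\le N$. Since $|g(x)-g(y)|\le g(|x-y|)$,
\[
L(s)=L_0(s)+O\big(b^{\delta/2}\ln(1/b)\big)\qquad\text{uniformly on }[b^{1-\delta/2},N].
\]
The function $L_0$ is decreasing because $xg'(x)/g(x)$ is decreasing; the derivative condition for the latter is $x/\ln(1+x)+1/\ln(1+1/x)>1+x$, which follows from $\ln(1+y)<y$. As $s\to0$,
\[
L_0(s)=\frac{2\eta-1}\eta-\frac{1-\eta}\eta\,\frac{\ln[\eta/(1-\eta)]}{\ln(1/s)}+O\big(\ln^{-2}s\big).
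\]
Thus $L_0(b^{1-\delta/2})-L_0(b^{1-\delta})$ is positive and of order $1/\ln(1/b)$, which dominates the error above. For small $b$, the value $L(b^{1-\delta/2})$ is therefore positive and exceeds $L(s)$ throughout $[b^{1-\delta},N]$.

At fixed $b>0$, we have $J(s)<0$ for small $s$, because $g(n_-)$ is of order $s\ln(1/s)$ while $g_B(s)-g(n_+)=O(s)$. So $L$ attains its maximum $L_*>0$ on $(0,N]$ at some $s_*\le b^{1-\delta}$. Moreover $L_*<1$, since $g_E(s)>g_E(0)=g_B(0)$.

Every point obtained from thermal seeds, and hence every point of their closed convex hull, obeys
\begin{equation}
(1-L_*)r_2+L_*r_3\le L_*g_B(N)+\max_{s\le N}[J(s)-L_*g_B(s)]=L_*C(N).\label{eq:plane}
\end{equation}
The maximum is attained at $s_*$. Take the state given by Lemma~\ref{lem:unstable} at $s_*$. By Proposition~\ref{prop:fill}, it achieves $C=g_B(N)-H(B)\ge0$, $Q=I_c>0$, and $E=0$. Since $I_c-L_*H(B)>J(s_*)-L_*g_B(s_*)$, this point violates (\ref{eq:plane}).
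\end{proof}

The gain furnished by this proof may be extremely small. The comparison is with the codes of Ref.~\cite{WHG12b} and time sharing among them; we have not compared with every multimode Gaussian encoding.

\section{Encodings with Finitely Many Fock Levels}\label{sec:levels}

In its discussion of the Unruh channel, Ref.~\cite{WHG12b} observes that confining an encoding to a few Fock states reduces its rates. A variant of our measurement bounds that loss for quantum and private communication, even when the noise is not Gaussian. Let $Q_d$ and $P_d$ be the capacities when every input mode is restricted to the span of $|0\rangle,\dots,|d-1\rangle$. As before, $Q(\infty)$ and $P(\infty)$ are the regularized coherent and private informations over finite-energy inputs.

\begin{theorem}\label{thm:levels}
Let $\cN$ be a beamsplitter or amplifier of gain $\eta\ne1$ whose environment is in an arbitrary state $\sigma$ with mean photon number $N_B<\infty$. Then $Q(\infty)-Q_d$ and $P(\infty)-P_d$ are $O(d^{-1}\ln d)$. If $\sigma$ is thermal and $N_B>0$, both are at most
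\[
\frac{3\eta\,\ln(1+1/N_B)}{(2d+1)\,|1-\eta|}.
\]
\end{theorem}

\begin{proof}
Let $\chi=\sum_{j<d}\chi_j|j\rangle\langle j|$, with $\chi_j\propto d-j$ and ${\rm Tr}\,\chi^2=1$. Apply to each mode of a seed the instrument with Kraus operators $D(\gamma)\chi D(\gamma)^\dagger$ and measure $d^2\gamma/\pi$. Up to a displacement, every conditional seed uses only the lowest $d$ levels.

Expanding $\chi$ in displacement operators shows that averaging over $\gamma$ gives a random displacement channel $\mathcal A$, with density $|{\rm Tr}\,\chi D(\xi)|^2/\pi$. This exchange of an envelope for displacement noise is familiar from approximate oscillator codes \cite{GKP01}. The density is rotation invariant, and Parseval's identity gives
\[
\Ex|\xi|^2=\|[\hat a,\chi]\|_2^2=\sum_{j=1}^dj(\chi_j-\chi_{j-1})^2=\frac3{2d+1}.
\]
The average of $f_2$ over the conditional seeds is at least $f_2$ of the original seed for $\cN\circ\mathcal A$. In the quantum case this is convexity of coherent information in the joint output state. In the private case the average equals $I(Y;B\gamma)-I(Y;E\gamma)$, and $E\gamma$ can be produced from the environment of $\cN\circ\mathcal A$.

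The channel $\cN\circ\mathcal A$ is $\cN$ followed by a random displacement $B\to\tilde B$, so $H(\tilde B)\ge H(B)$. The coherent information therefore falls by at most $H(\bar A\tilde B)-H(\bar AB)$, which is the Holevo information about $\xi^n$ in $\bar A\tilde B$. The same output arises by displacing the environment, with variance $u=3\eta/[(2d+1)|1-\eta|]$. If $\tilde\sigma$ is the averaged environment, data processing bounds the loss per mode by
\[
\Delta=H(\tilde\sigma)-H(\sigma).
\]
This also bounds the loss of private information, because no $I_c(\rho_y)$ increases. Choosing a good outcome $\gamma$ and optimizing over seeds shows that both capacity gaps are at most $\Delta$.

For thermal $\sigma$, we have $\Delta\le g(N_B+u)-g(N_B)\le u\ln(1+1/N_B)$. In general, let $|\sigma\rangle$ be the canonical two-mode purification, which has $2N_B$ photons on average. By data processing, $\Delta$ is at most the entropy of its randomly displaced version. The component of that state orthogonal to $|\sigma\rangle$ has weight $\delta\le u(2N_B+1)$ and unnormalized mean photon number at most $8N_B+2u$. Pinching gives
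\[
\Delta\le h(\delta)+2\delta\,g\big((4N_B+u)/\delta\big)=O\big(u\ln(1/u)\big),
\]
where $h$ is the binary entropy.
\end{proof}

\section{Conclusion}

We have shown that photon-number sharing is a property of optimal codes for all single-mode phase-insensitive Gaussian channels other than the identity. At any quantum or private rate below the unconstrained capacity, the corresponding part of the code needs only a bounded number of photons. Each further photon raises the classical rate exactly as much as it raises the classical capacity. The quantum and private capacities approach their limits at least as fast as $c/N$. These conclusions do not depend on identifying the optimal states, which can differ from thermal ones even at arbitrarily weak noise.

Several questions remain. The first is to evaluate the price function $\Pi$ in thermal noise. The second is whether the gap in (\ref{eq:intro2}) is really of order $1/N$ for every noisy channel of positive capacity. We have no matching lower bound, and some channels might reach their unconstrained capacity at a finite photon number. It would also be interesting to know whether $4/5$ in Theorem~\ref{thm:weak} is a true threshold, above which time-shared thermal seeds are optimal at weak noise.

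\end{document}
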